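# Least favourable alternatives for likelihood ratio tests in monotone function problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The local power of the likelihood ratio test for the value of a monotone function at a point depends on the whole shape of the alternative. We ask how much power is guaranteed by the Kullback–Leibler distance $K$ from the null hypothesis alone. We work in monotone response models built on a regular family with concave log-likelihood and monotone likelihood ratio. Over all monotone alternatives, smooth or not, whose value at the point tends to the null value and for which $2nK\ge\delta$, we find the exact limit of the smallest probability of rejecting in the correct direction. A step function is least favourable for every critical value. Its limit law is free of the model, has mean $\delta$ and has an explicit double Laplace transform. The smallest two-sided power is determined up to an explicit error. In the Brownian limit problem, smooth alternatives with the same $\delta$ produce every directional power strictly between the minimum and 1, and straight lines separate convex from concave alternatives. We also show that the expected log-likelihood ratio is at least $nK$ for every $n$. This gives a sample size rule, valid conditionally on the design in finite normal samples with known variance, and asymptotically under local alternatives in the other models.

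*Key words:* greatest convex minorants, Kullback–Leibler distance, least favourable alternative, likelihood ratio statistic, local alternatives, noncentrality, stochastic ordering

## 1. Introduction and background

Suppose that the distribution of a response given a real covariate is governed by an increasing function $\psi$, and that we test $H_0:\psi(z_0)=\theta_0$ from $n$ independent observations. (Increasing and decreasing are always meant in the weak sense.) Isotonic regression, monotone binary and Poisson regression, and the current status model are of this type. When $\psi$ is smooth near $z_0$ with a positive derivative, the likelihood ratio statistic (LRS) $2\log\lambda_n$ has a null limit $\mathbb D$ that is common to these models; see Banerjee & Wellner (2001), Banerjee (2007) and Groeneboom & Jongbloed (2015). Deng *et al.* (2021) give the null limits for flatter regression functions.

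Banerjee (2005), extending results of Banerjee & Wellner (2001) for current status data, described the LRS away from the null. Let $\mathcal F$ be the class of increasing functions $f:\mathbb R\to\mathbb R$ with $f(\pm\infty)=\pm\infty$. Let $\mathcal F_0$ consist of those $f\in\mathcal F$ for which $f(t)-2t$ is continuously differentiable with compact support. With $W$ a standard two-sided Brownian motion, put
$$Y_f(t)=W(t)+\int_0^t f(s)\,ds .$$
Let $g_f$ be the right derivative of the greatest convex minorant (GCM) of $Y_f$. Form $g_f^0$ by taking the slopes of the GCMs on the two half-lines separately, truncated above at 0 on the left and below at 0 on the right. Set
$$\mathbb D_f=\int\{g_f(t)^2-g_f^0(t)^2\}\,dt .$$
The choice $f(t)=2t$ gives $\mathbb D$. Under contiguous alternatives $\psi_0(z)+n^{-1/3}B(n^{1/3}(z-z_0))$, theorem 3 of Banerjee (2005) gives the limit $\mathbb D_f$, where $f\in\mathcal F_0$ and $f(t)-2t$ is a rescaled copy of $B$. Under a fixed alternative, his theorem 4 states that $n^{-1}\log\lambda_n$ tends in probability to the Kullback–Leibler distance $K$ from the alternative to $H_0$.

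In a regular parametric model these two descriptions are tied together: the local limit is noncentral chi-squared, with noncentrality $\lim 2nK$. For the alternatives above with $f(0)>0$, a Taylor expansion shows that $2nK$ tends to
$$\delta(f)=\int_{-\infty}^0 f_+(t)^2\,dt,\qquad f_+=f\vee0 .$$
The limit law, however, involves the whole function $f$. Our question is what $\delta(f)$ alone says about the power. We measure power mainly by the probability of rejecting in the correct direction, that is, the probability that the likelihood ratio confidence interval lies above $\theta_0$. We find a sharp lower bound for this probability and show that there is no non-trivial upper bound.

The results just quoted treat one alternative, or one sequence of alternatives, at a time. The closest work on power over classes of alternatives concerns the Gaussian sequence model. Wei *et al.* (2019) find separation rates, up to constants, for non-oblique pairs of cones, which our hypotheses are not. Han *et al.* (2022) give power formulae for a simple or linear null hypothesis when the LRS is asymptotically normal. To our knowledge, neither a least favourable alternative nor a sharp power bound was known for the pointwise test.

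*The framework*

We use the monotone response formulation of Banerjee (2005, 2007). Let $\{p(x,\theta):\theta\in\Theta\}$ be densities, with respect to a dominating measure, that are positive on a common set $\mathcal X\subset\mathbb R$ and vanish elsewhere. Here $\Theta$ is an open interval containing $\theta_0$. The pairs $(X_i,Z_i)$ are i.i.d., $Z_i$ has a Lebesgue density $p_Z$ with $0<P(Z_i\le z_0)<1$, and $X_i$ given $Z_i=z$ has density $p(\cdot,\psi(z))$. The function $\psi$ is increasing with values in $\Theta$. No continuity is required of $\psi$ or $p_Z$.

Let $\Lambda_n^+$ and $\Lambda_n^-$ be the LRSs for the one-sided null hypotheses $\psi(z_0)\le\theta_0$ and $\psi(z_0)\ge\theta_0$. All LRSs are defined through suprema over increasing functions. We shall see that $2\log\lambda_n=\Lambda_n^++\Lambda_n^-$, with at most one term non-zero. Rejection in the upward direction at critical value $c$ is thus the event $\{\Lambda_n^+>c\}$.

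*Assumptions*

Write $l=\log p$ and $\dot l=\partial l/\partial\theta$.

(A1) For each $x$, the function $l(x,\cdot)$ is concave, continuously differentiable and bounded above.

(A2) For each $\theta$, the function $\dot l(\cdot,\theta)$ is increasing.

(A3) The mean $\mu(\eta,\theta)=E_\eta\dot l(X,\theta)$ is finite for all $\eta,\theta\in\Theta$, and $\mu(\theta,\theta)=0$.

(A4) For some $I\in(0,\infty)$, as $(\eta,\theta)\to(\theta_0,\theta_0)$,
$$\mu(\eta,\theta)=I(\eta-\theta)+o(|\eta-\theta_0|+|\theta-\theta_0|),$$
$$E_\eta\dot l(X,\theta_0)^2\to I,\qquad E_\eta\{\dot l(X,\theta)-\dot l(X,\theta_0)\}^2\to0 .$$
Moreover, $\dot l(X,\theta_0)^2$ is uniformly integrable under $P_\eta$ for $\eta$ near $\theta_0$.

These conditions hold for a normal mean with known variance, a Bernoulli probability and a Poisson mean. Condition (A2) is the monotone likelihood ratio property. It implies that an observation with parameter $\eta'\ge\eta$ can be coupled with one with parameter $\eta$ so that its score is at least as large at every $\theta$.

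The Kullback–Leibler divergence within the family is
$$K(\eta,\theta_0)=\int_{\theta_0}^{\eta}\mu(\eta,\theta)\,d\theta. \tag{1}$$
By (A4), $K(\eta,\theta_0)\sim I(\eta-\theta_0)^2/2$ as $\eta\to\theta_0$. Define the *noncentrality*
$$\delta_n(\psi)=2n\int_{z\le z_0}K(\psi(z)\vee\theta_0,\theta_0)\,p_Z(z)\,dz .$$
When $\psi(z_0)>\theta_0$, this is $2n$ times the distance in theorem 4 of Banerjee (2005).

Section 2 identifies the least favourable local alternative and studies its limit law. Section 3 gives bounds for a fixed alternative and a fixed sample size. Section 4 records the limits of the results.

We close this section with notation. Let $X_{(i)}$ be the response attached to the $i$th smallest covariate $Z_{(i)}$. Given concave, continuously differentiable functions $\ell_1,\dots,\ell_n$ and an index $m$, put
$$L(\theta)=\max_{0\le k\le m}\sum_{k<i\le m}\ell_i'(\theta),\qquad R(\theta)=\max_{m\le k\le n}\Big\{-\sum_{m<i\le k}\ell_i'(\theta)\Big\}. \tag{2}$$
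Both are non-negative, $L$ is decreasing and $R$ is increasing. We write $L_n,R_n$ when $\ell_i=l(X_{(i)},\cdot)$ and $m=\#\{i:Z_i\le z_0\}$. Lemma 1 below yields
$$\Lambda_n^+=2\int_{\theta>\theta_0}(L_n-R_n)_+\,d\theta,\qquad \Lambda_n^-=2\int_{\theta<\theta_0}(R_n-L_n)_+\,d\theta. \tag{3}$$

Similarly, let $Y$ be continuous on an interval containing 0, with $Y(0)=0$. Put
$$L_Y(\theta)=\sup_{t\le0}\{\theta t-Y(t)\},\qquad R_Y(\theta)=\sup_{t\ge0}\{\theta t-Y(t)\},$$
where $t$ ranges over the domain of $Y$. When $L_Y(0)<\infty$, let
$$D^+(Y)=2\int_0^\infty(L_Y-R_Y)_+\,d\theta .$$
If the domain contains 1, then
$$(L_Y-R_Y)_+(\theta)\le (L_Y(0)+Y(1)-\theta)_+\qquad(\theta\ge0). \tag{4}$$
Lemma 3 shows that $\mathbb D_f^+:=D^+(Y_f)$ equals $\mathbb D_f\,1\{g_f(0)>0\}$. We write $\le_{st}$ for stochastic order, and $\Phi,\varphi$ for the standard normal distribution function and density.

## 2. Worst-case behaviour of the LRS under local alternatives

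For $\delta>0$, let $Y_\delta^*(t)=W(t)+t$ on the half-line $[-\delta,\infty)$. Formally, this is $Y_f$ for the step function equal to $-\infty$ to the left of $-\delta$ and to 1 thereafter. Its two functionals are
$$L^*(w)=\max_{0\le s\le\delta}\{-W(-s)+(1-w)s\},\qquad R^*(w)=\sup_{s\ge0}\{-W(s)-(1-w)s\}.$$
Since $R^*(w)=\infty$ for $w\ge1$,
$$\mathbb D_\delta^*:=D^+(Y^*_\delta)=2\int_0^1(L^*-R^*)_+\,dw .$$
Define
$$\Pi(\delta,c)=P(\mathbb D^*_\delta>c),\qquad q(\delta)=P(\mathbb D^*_\delta=0).$$

The main tool is a deterministic inequality, lemma 2. It says that the one-sided LRS can only decrease if the parameter is measured in units that increase with the covariate. Taking the true signal as the unit turns any monotone alternative into a step, and leaves its noncentrality unchanged. The lemmas are collected at the end of the section.

**Theorem 1**

*Let $\delta>0$ and $c>0$.*

(a) *If $f\in\mathcal F$ and $\delta(f)=\delta$, then $\mathbb D_f\ge\mathbb D_f^+\ge_{st}\mathbb D^*_\delta$.*

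(b) *Every number in the open interval $(\Pi(\delta,c),1)$ equals $P(\mathbb D_f^+>c)$ for some $f\in\mathcal F_0$ with $\delta(f)=\delta$.*

(c) *Let $f_\delta(t)=2t+(6\delta)^{1/3}$, so that $\delta(f_\delta)=\delta$. Suppose that $f\in\mathcal F$ and $\delta(f)=\delta$. If $f$ is convex, then $\mathbb D_f^+\ge_{st}\mathbb D^+_{f_\delta}$. If $f$ is concave, then $\mathbb D_f^+\le_{st}\mathbb D^+_{f_\delta}$.*

*Proof.* For an increasing function $h\ge0$ with $h(0)>0$, put
$$\tau(t)=\int_0^th^2,\qquad \tilde Y(\tau(t))=\int_0^t h\,dY_f=\int_0^th\,dW+\int_0^t hf .$$
On the time scale $\tau$, the Wiener integral is a standard two-sided Brownian motion restricted to the range of $\tau$. By lemma 3(b), $D^+(\tilde Y)\le\mathbb D_f^+$ whenever $L_{\tilde Y}(0)<\infty$.

(a) Take $h=f_+$. The range of $\tau$ is $[-\delta,\infty)$ and $\int_0^thf=\tau(t)$. Hence $\tilde Y$ has the law of $Y_\delta^*$.

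(b) For large $j$, take a smooth increasing transition from 0 to 1 of width $1/(2j)$. Translate it so that its square has integral $\delta$ over $(-\infty,0]$. The transition interval then contains $-\delta$. Continuing monotonically to meet the line $2t$, we obtain $f_j,\bar f_j\in\mathcal F_0$ with the same positive part, with $\delta(f_j)=\delta$, and with
$$f_j=1\ \text{on }[-\delta+1/j,\,j],\qquad f_j\le-j\ \text{on }(-\infty,-\delta-1/j],\qquad \bar f_j\ge0\ \text{on }[-j,0].$$

For $t\le0$,
$$\int_t^0f_j\le|t|-(j+1)(|t|-\delta-1/j)_+ .$$
As $W$ is continuous and $W(t)=o(|t|)$, it follows that $\limsup_jL_{Y_{f_j}}(\theta)\le L^*(\theta)$ for all $\theta\ge0$, almost surely. Restricting the other supremum to $[0,j]$ gives $\liminf_j R_{Y_{f_j}}(\theta)\ge R^*(\theta)$. By (4) and the reverse Fatou lemma, $\limsup_j\mathbb D^+_{f_j}\le\mathbb D^*_\delta$ almost surely. Lemma 4 then gives
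$$\limsup_jP(\mathbb D_{f_j}^+>c)\le\Pi(\delta,c).$$

For $\bar f_j$, the right functional is at most $R^*(1/2)$ when $\theta\le1/2$. The left functional is at least $(\theta t-W(t))_+$ for every $t\in[-j,0)$. Integrating over $0\le\theta\le1/2$, we get
$$\mathbb D^+_{\bar f_j}\ge W(t)^2/|t|-R^*(1/2)$$
whenever $t\in[-j,0)$ and $0\le-W(t)\le|t|/2$. By the law of the iterated logarithm, $\mathbb D^+_{\bar f_j}\to\infty$ almost surely.

Finally, for $0\le r\le1$ the mixture $(1-r)f_j+r\bar f_j$ lies in $\mathcal F_0$ and has noncentrality $\delta$. Its path differs from $Y_{f_j}$ by $r$ times a bounded function, so by (4) the statistic is almost surely continuous in $r$. By lemma 4, the probability that it exceeds $c$ is also continuous in $r$. The intermediate value theorem proves (b).

(c) In both cases $f$ is strictly increasing and locally Lipschitz. Let $t_0$ be its zero, and put $F(t)=\int_{t_0}^tf^2$, so that $F(0)=\delta$. Using the real cube root, let $h=f/(6F)^{1/3}$, defined at $t_0$ by right continuity. Then $h>0$ and
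$$h(t)^3=\frac{\int_{t_0}^tf'f^2}{2\int_{t_0}^tf^2}.$$
This is a weighted average of $f'/2$ between $t_0$ and $t$. It is increasing in $t$ if $f$ is convex, and decreasing if $f$ is concave. Furthermore,
$$\tau(t)=\int_0^t h^2=\tfrac12\{(6F(t))^{1/3}-(6\delta)^{1/3}\}$$
is a bijection of $\mathbb R$, and $f=h\cdot(f_\delta\circ\tau)$. Hence $\int_0^thf=\int_0^{\tau(t)}f_\delta$.

In the convex case, $\tilde Y$ therefore has the law of $Y_{f_\delta}$, and the claim follows. In the concave case, apply the transformation to $Y_{f_\delta}$ with the increasing multiplier $1/(h\circ\tau^{-1})$. Its time change is $\tau^{-1}$, and the transformed path has the law of $Y_f$. ∎

The next theorem shows that the same bound governs the actual statistic, uniformly over monotone alternatives. These need not have a limiting shape, and need not live on the scale $n^{-1/3}$.

**Theorem 2**

*Assume (A1)–(A4). Let $\delta,c>0$, and let $\epsilon_n>0$ satisfy $\epsilon_n\to0$ and $n\epsilon_n^2\to\infty$. Let $\mathcal A_n$ be the set of all increasing $\psi$ with $\theta_0<\psi(z_0)\le\theta_0+\epsilon_n$ and $\delta_n(\psi)\ge\delta$. Then*
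$$\lim_{n\to\infty}\ \inf_{\psi\in\mathcal A_n}P_\psi(\Lambda_n^+>c)=\Pi(\delta,c).$$
*The limit is attained along a sequence of two-valued step functions that does not depend on $c$. Every limit point of $\inf_{\psi\in\mathcal A_n}P_\psi(2\log\lambda_n>c)$ lies in $[\Pi(\delta,c),\ \Pi(\delta,c)+q(\delta)]$.*

*Proof.* We use one observation twice. For a non-negative decreasing function on a compact interval $[0,v]$, a Riemann sum differs from the integral by at most the mesh times the value at 0. Finite-dimensional convergence of random functions of this kind therefore implies convergence in distribution of their integrals.

*Lower bound.* Take any $\psi_n\in\mathcal A_n$ and let $d_n=\psi_n(z_0)-\theta_0$. Choose $z_n\in[-\infty,z_0)$ such that
$$2n\int_{z_n}^{z_0}K(\psi_n(z)\vee\theta_0,\theta_0)\,p_Z(z)\,dz=\delta. \tag{5}$$
Define the increasing sequence
$$h_i=(\psi_n(Z_{(i)})-\theta_0)_+\,1\{Z_{(i)}>z_n\}\quad(i\le m),\qquad h_i=d_n\quad(i>m).$$
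Let $\tilde L_n,\tilde R_n$ be given by (2) for the functions $w\mapsto l(X_{(i)},\theta_0+h_iw)$. By (3) and lemma 2, for $0<v<1$,
$$\Lambda_n^+\ge2\int_0^v(\tilde L_n-\tilde R_n)_+\,dw. \tag{6}$$

The variable $I\sum_{i\le m}h_i^2$ is a sum of $n$ i.i.d. terms in $[0,I\epsilon_n^2]$. Its mean tends to $\delta$ by (5) and the expansion following (1), and its variance tends to 0. It thus converges to $\delta$ in probability.

Now condition on the covariates. Every $X_{(i)}$ with $i\le m$ and $h_i>0$ has parameter exactly $\theta_0+h_i$. Lemma 5(a), applied to these observations read from right to left, shows that $\tilde L_n$ converges finite-dimensionally to $L^*$. That lemma holds for every deterministic array satisfying its hypotheses, so a subsequence argument permits the random array used here.

To the right of $z_0$, all parameters are at least $\theta_0+d_n$. By (A2) we can construct an infinite i.i.d. sequence $X_i'$ with parameter $\theta_0+d_n$, independent of $\tilde L_n$, such that for all $w\in[0,1)$
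$$\tilde R_n(w)\le \bar R_n(w):=\sup_{k\ge0}\Big\{-\sum_{i\le k}d_n\dot l(X_i',\theta_0+d_nw)\Big\}.$$
By lemma 5(b), $(\tilde L_n,\bar R_n)$ converges finite-dimensionally on $[0,1)$ to $(L^*,R^*)$. Hence (6) gives
$$\liminf_nP_{\psi_n}(\Lambda_n^+>c)\ge P\Big(2\int_0^v(L^*-R^*)_+\,dw>c\Big).$$
The right side increases to $\Pi(\delta,c)$ as $v\uparrow1$.

*Upper bound.* By (A4), there is $\theta_1<\theta_0$ with $\mu(\theta_1,\theta_0)<0$. Let $\psi_n=\theta_1$ on $(-\infty,z_n]$ and $\psi_n=\theta_0+\epsilon_n$ on $(z_n,\infty)$, with $z_n$ chosen to satisfy (5). This is possible for large $n$ because $n\epsilon_n^2\to\infty$. In the notation above, for $0\le w\le2$,
$$\epsilon_nR_n(\theta_0+\epsilon_nw)=\tilde R_n(w),\qquad \tilde L_n(w)\le\epsilon_nL_n(\theta_0+\epsilon_nw)\le\tilde L_n(w)+\epsilon_nV_n .$$
Here $V_n\ge0$ is the largest partial sum of the scores $\dot l(X_{(i)},\theta_0)$ with $Z_{(i)}\le z_n$, read from right to left. It is stochastically bounded by the supremum of a fixed random walk with negative drift, so $V_n=O_p(1)$.

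Fix $T>0$. With probability tending to 1, at least $\lfloor T/(I\epsilon_n^2)\rfloor$ covariates exceed $z_0$. Let $\tilde R_{n,T}\le\tilde R_n$ be the maximum that uses only this many terms, and let $R_T^*$ be $R^*$ with $s$ restricted to $[0,T]$. If $\tilde L_n(2)+\epsilon_nV_n<\tilde R_{n,T}(2)$, then the integrand of $\Lambda_n^+$ in (3) vanishes beyond $\theta_0+2\epsilon_n$, and
$$\Lambda_n^+\le2\int_0^2(\tilde L_n-\tilde R_{n,T})_+\,dw+4\epsilon_nV_n .$$
Lemma 5(a) and the conditional independence of the two sides now give
$$\limsup_nP_{\psi_n}(\Lambda_n^+>c)\le P\Big(2\int_0^2(L^*-R_T^*)_+\,dw\ge c\Big)+P\{L^*(2)\ge R_T^*(2)\}.$$
As $T\to\infty$, the right side decreases to $P(\mathbb D_\delta^*\ge c)$, which equals $\Pi(\delta,c)$ by lemma 4.

*The two-sided test.* The lower bound follows from $2\log\lambda_n\ge\Lambda_n^+$. Under the step alternatives, $\Lambda_n^->0$ implies $R_n(\theta_0)>L_n(\theta_0)$, and hence $\bar R_n(0)>\tilde L_n(0)$. The upper limit of the probability of this event is at most $P\{R^*(0)\ge L^*(0)\}$. This equals $q(\delta)$, because $L^*-R^*$ is continuous and decreasing on $[0,1)$. ∎

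Thus $\mathbb D_\delta^*$ plays, in the worst case, the part of the noncentral chi-squared variable. We now describe its law.

**Theorem 3**

(a) *For every $\delta>0$, $E\,\mathbb D^*_\delta=\delta$. The only atom of $\mathbb D_\delta^*$ is at 0, and its mass is*
$$q(\delta)=2(1+\delta)\Phi(-\sqrt\delta)-2\sqrt\delta\,\varphi(\sqrt\delta).$$

(b) *As $\delta\to\infty$, $\sqrt{\mathbb D_\delta^*}-\sqrt\delta\to_dN(0,1)$.*

(c) *For $\rho,\kappa>0$,*
$$\int_0^\infty\rho e^{-\rho\delta}\,Ee^{-\kappa\mathbb D_\delta^*}\,d\delta=1-\frac\kappa\pi\int_0^1\int_{-\infty}^\infty\frac{e^{\Psi(v,\xi)}}{(2\kappa v+i\xi)^2}\,d\xi\,dv,$$
*where, with principal square roots,*
$$\begin{aligned}\Psi(v,\xi)={}&\int_0^\infty\Big[\{(y-1)^2+2\rho+2\kappa(y\wedge v)^2-2i\xi(y-v)_+\}^{-1/2}-\{(y-1)^2+2\rho\}^{-1/2}\Big]dy\\&+\int_{-\infty}^v\Big[\{(y-1)^2+2\kappa(v^2-y_+^2)+2i\xi(v-y)\}^{-1/2}-(1-y)^{-1}\Big]dy .\end{aligned}$$

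*Proof.* Write $\Delta=\sqrt\delta$.

(a) For $w<1$, let $J(t)=\inf_{s\ge t}\{W(s)+(1-w)s\}$. Then $R^*(w)=-J(0)$ and $L^*(w)\vee R^*(w)=-J(-\delta)$, so
$$(L^*-R^*)_+(w)=J(0)-J(-\delta).$$
For every $t$, the variable $W(t)+(1-w)t-J(t)$ is exponential with rate $2(1-w)$. The displayed difference therefore has mean $(1-w)\delta$, and integration gives $E\,\mathbb D_\delta^*=\delta$.

Positive atoms are excluded by lemma 4. As $R^*(0)$ is exponential with rate 2 and independent of $L^*(0)$,
$$q(\delta)=Ee^{-2L^*(0)}=1-2\int_0^\infty e^{-2x}P\{L^*(0)>x\}\,dx .$$
The maximum of Brownian motion with unit drift satisfies
$$P\{L^*(0)>x\}=\Phi\{(\delta-x)/\Delta\}+e^{2x}\Phi\{-(\delta+x)/\Delta\}.$$
The two terms contribute $1-2\Phi(-\Delta)$ and $2\Delta\varphi(\Delta)-2\delta\Phi(-\Delta)$ to the quantity subtracted from 1. This gives the formula.

(b) By Brownian scaling, with independent Brownian motions $W_1$ and $W_2$,
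$$\mathbb D_\delta^*=_d2\int_0^\Delta\Big[\max_{0\le s\le1}\{W_1(s)+us\}-\sup_{s\ge0}\{W_2(s)-us\}\Big]_+du .$$
Almost surely, the integrand is locally bounded and equals $u+W_1(1)+o(1)$ as $u\to\infty$. The right side is therefore $\Delta^2+2\Delta W_1(1)+o(\Delta)$.

(c) Let $\delta$ be exponential with rate $\rho$ and independent of $W$, and put $G=L^*-R^*$. Since $G$ is decreasing,
$$1-e^{-\kappa\mathbb D_\delta^*}=2\kappa\int_0^1G(v)_+\exp\Big(-2\kappa\int_0^vG\Big)dv .$$
Take expectations under the $v$-integral. Then insert
$$x_+=\frac1{2\pi}\int_{-\infty}^\infty\frac{e^{(\sigma+i\xi)x}}{(\sigma+i\xi)^2}\,d\xi\qquad\text{with }\sigma=2\kappa v .$$
It remains to show that
$$E\exp\Big[i\xi G(v)-2\kappa\int_0^v\{G(w)-G(v)\}\,dw\Big]=e^{\Psi(v,\xi)}. \tag{7}$$
The exponential has modulus at most 1, which justifies exchanging the expectation and the $\xi$-integral.

We use corollaries 2 and 3 of Pitman & Uribe Bravo (2012); the Brownian case goes back to Groeneboom (1983). Let $\zeta$ be an integrable Lévy process with continuous marginal laws. The pairs (length, increment) of the faces of its GCM up to an independent exponential time of rate $\rho$ form a Poisson process with intensity $e^{-\rho r}r^{-1}dr\,P(\zeta_r\in dx)$. On $[0,\infty)$ the same holds with $\rho=0$ and the restriction $x<rE\zeta_1$.

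It follows that the lengths $r$ and slopes $y$ of the faces of the GCMs of the two halves of $Y_\delta^*$ form independent Poisson processes with intensities
$$(2\pi r)^{-1/2}e^{-ra(y)/2}\,dr\,dy .$$
On the left, $a(y)=(y-1)^2+2\rho$ and $y\in\mathbb R$. On the right, $a(y)=(y-1)^2$ and $y<1$. Also
$$L^*(w)=\sum_{\rm left}r(y-w)_+,\qquad R^*(w)=\sum_{\rm right}r(w-y)_+ .$$
The exponent in (7) is thus $-\sum_{\rm left}rk_1(y)-\sum_{\rm right}rk_2(y)$, where
$$k_1(y)=\kappa(y_+\wedge v)^2-i\xi(y-v)_+,\qquad k_2(y)=\{\kappa(v^2-y_+^2)+i\xi(v-y)\}1\{y<v\}.$$
Now (7) follows from the exponential formula for Poisson processes and the identity $\int_0^\infty(2\pi r)^{-1/2}e^{-ra/2}dr=a^{-1/2}$, valid for $\operatorname{Re}a>0$. ∎

*Technical lemmas*

The first lemma rests on the classical fact that an isotonic problem can be solved one level set at a time; see Robertson *et al.* (1988) and Jordan *et al.* (2022).

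**Lemma 1**

*Let $\ell_1,\dots,\ell_n$ be concave and continuously differentiable on $[\alpha,\beta]$, and let $\theta_0\in[\alpha,\beta]$. Consider the maximum of $Q(u)=\sum\ell_i(u_i)$ over increasing vectors in $[\alpha,\beta]^n$. The constraint $u_i\le\theta_0$ for $i\le m$ lowers it by $\int_{\theta_0}^\beta(L-R)_+$. The constraint $u_i\ge\theta_0$ for $i>m$ lowers it by $\int_\alpha^{\theta_0}(R-L)_+$. The two constraints together lower it by the sum of these amounts.*

*Proof.* Put $U_k(\theta)=\sum_{i>k}\ell_i'(\theta)$ and $k_u(\theta)=\#\{i:u_i\le\theta\}$. Then
$$Q(u)=\sum_i\ell_i(\alpha)+\int_\alpha^\beta U_{k_u(\theta)}(\theta)\,d\theta .$$
Every increasing map from $(\alpha,\beta)$ to $\{0,\dots,n\}$ agrees almost everywhere with some $k_u$. The two constraints read $k_u\ge m$ on $(\theta_0,\beta)$ and $k_u\le m$ on $(\alpha,\theta_0)$. Each of the four problems therefore has a feasible set $a\le k_u\le b$, with increasing integer-valued functions $a\le b$.

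Let $k(\theta)$ be the largest maximizer of $U_k(\theta)$ subject to $a(\theta)\le k\le b(\theta)$. Suppose that $\theta<\theta'$ and $k=k(\theta)>k'=k(\theta')$. Both indices are feasible at both levels. Optimality at $\theta$ gives $\sum_{k'<i\le k}\ell_i'(\theta)\le0$, and by concavity the same holds at $\theta'$. Then $k$ is a maximizer at $\theta'$, a contradiction.

So $k(\cdot)$ is increasing, and the integrand may be maximized separately at each level. Its maximum is $U_m+L$ over $k\le m$, and $U_m+R$ over $k\ge m$. The result follows. ∎

Letting $[\alpha,\beta]$ increase to $\Theta$ gives (3) and $2\log\lambda_n=\Lambda_n^++\Lambda_n^-$, all the suprema being finite by (A1). Since $L_n-R_n$ is decreasing, at most one of the two terms is positive.

**Lemma 2**

*Let $\ell_1,\dots,\ell_n$ be concave and continuously differentiable on $[0,\beta]$. Let $0\le h_1\le\dots\le h_n$, and let $\gamma>0$ satisfy $h_n\gamma\le\beta$. Define $\tilde L,\tilde R$ by (2) for the functions $w\mapsto\ell_i(h_iw)$, with the same $m$. Then*
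$$\int_0^\gamma(\tilde L-\tilde R)_+\,dw\le\int_0^\beta(L-R)_+\,d\theta .$$

*Proof.* Let $\mathcal U$ be the set of increasing vectors $u$ in $[0,\beta]^n$. Let $\mathcal V$ be the set of vectors $(h_iv_i)$ with $v$ increasing in $[0,\gamma]^n$. Let $\mathcal U_0$ and $\mathcal V_0$ be the subsets obtained by requiring $u_i=0$, respectively $v_i=0$, for $i\le m$. By lemma 1, the claim is that
$$\max_{\mathcal V}Q+\max_{\mathcal U_0}Q\le\max_{\mathcal U}Q+\max_{\mathcal V_0}Q. \tag{8}$$

Take $x=(h_iv_i)\in\mathcal V$ and $y\in\mathcal U_0$. With $w_0=0$ and the convention $0/0=0$, define
$$w_i=w_{i-1}\vee\frac{x_i\wedge y_i}{h_i},\qquad b_i=h_iw_i,\qquad a_i=x_i+y_i-b_i .$$
The sequence $w$ is increasing, satisfies $w_i\le v_i$, and vanishes for $i\le m$. Hence $b\in\mathcal V_0$. Since $x_i\wedge y_i\le b_i\le x_i$, both $a_i$ and $b_i$ lie between $x_i$ and $y_i$. They also have sum $x_i+y_i$, so concavity gives
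$$Q(a)+Q(b)\ge Q(x)+Q(y).$$

It remains to check that $a$ is increasing. Let $i\ge2$. If $w_i=w_{i-1}$, then
$$a_i=h_i(v_i-w_i)+y_i\ge h_{i-1}(v_{i-1}-w_{i-1})+y_{i-1}=a_{i-1}.$$
If $w_i>w_{i-1}$, then $b_i=x_i\wedge y_i$, and so
$$a_i=x_i\vee y_i\ge x_{i-1}\vee y_{i-1}\ge a_{i-1}.$$
Thus $a\in\mathcal U$, which proves (8). ∎

The next lemma carries both results over to continuous time. It applies almost surely to $Y_f$ for each $f\in\mathcal F$.

**Lemma 3**

*Let $Y$ be continuous on $\mathbb R$, with $Y(0)=0$ and $Y(t)/|t|\to\infty$ as $|t|\to\infty$.*

(a) *If $g$ and $g^0$ are the unconstrained and constrained slope functions of $Y$, then $D^+(Y)=1\{g(0)>0\}\int\{g^2-(g^0)^2\}$.*

(b) *Let $h:\mathbb R\to[0,\infty)$ be increasing with $h(0)>0$. Put $\tau(t)=\int_0^th^2$, and define $\tilde Y$ on $\tau(\mathbb R)$ by the Riemann–Stieltjes integral $\tilde Y(\tau(t))=\int_0^th\,dY$. If $L_{\tilde Y}(0)<\infty$, then $D^+(\tilde Y)\le D^+(Y)$.*

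*Proof.* (a) The functions $L_Y$ and $R_Y$ are finite and convex. For almost every $\theta$, their defining suprema are attained at the unique points $t_-=L_Y'(\theta)$ and $t_+=R_Y'(\theta)$.

We use the switching relation of Groeneboom (1985): the slope of a GCM passes the level $\theta$ at the last maximizer of $\theta t-Y(t)$. Let $\theta>0$ and ignore endpoints. Then $\{g^0>\theta\}=(t_+,\infty)$. The set $\{g>\theta\}$ is $(t_-,\infty)$ if $L_Y(\theta)>R_Y(\theta)$, and $(t_+,\infty)$ otherwise. Consequently,
$$\int\{g_+^2-(g_+^0)^2\}\,dt=\int_0^\infty2\theta\,(R_Y'-L_Y')\,1\{L_Y>R_Y\}\,d\theta=D^+(Y),$$
by integration by parts and (4). This quantity can be positive only if $g(0)>0$. In the same way the negative parts contribute $2\int_{-\infty}^0(R_Y-L_Y)_+$, which can be positive only if $g(0)<0$.

(b) For $C\ge1$, let $Y_C$ and $\tilde Y_C$ be the restrictions to $[-C,C]$ and $[\tau(-C),\tau(C)]$. Take the grid $t_i=C(i-m)/m$, $0\le i\le 2m$. Apply lemma 2 with $\beta=h(C)\gamma$ and
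$$\ell_i(u)=u\{Y(t_i)-Y(t_{i-1})\}-\frac{Cu^2}{2m},\qquad h_i=h(t_i).$$
As $m\to\infty$, the partial sums of $h_i\{Y(t_i)-Y(t_{i-1})\}$ and of $h_i^2C/m$ approximate the corresponding integrals uniformly, because $Y$ is continuous and $h$ has bounded variation on $[-C,C]$. The four functions in lemma 2 therefore converge locally uniformly to the functionals of $Y_C$ and $\tilde Y_C$.

Letting $m\to\infty$ and then $\gamma\to\infty$ gives $D^+(\tilde Y_C)\le D^+(Y_C)$. Now let $C\to\infty$, using Fatou's lemma on the left, and (4) with dominated convergence on the right. ∎

**Lemma 4**

*For $f\in\mathcal F$ and $\delta>0$, neither $\mathbb D_f^+$ nor $\mathbb D_\delta^*$ has an atom in $(0,\infty)$.*

*Proof.* Let $Y$ be the path in question. Choose $t_1<0$ in its domain and put $N=W(t_1)/t_1$. Then
$$Y(t)=Y^\circ(t)-N\min\{(-t)_+,|t_1|\},$$
with $Y^\circ$ independent of the normal variable $N$. Fix $Y^\circ$. Increasing $N$ leaves $R_Y$ unchanged and does not decrease $L_Y$. It strictly increases $L_Y(\theta)$ whenever that value is positive, since the supremum is then attained at some $t<0$. So $D^+(Y)$ is strictly increasing in $N$ once it is positive, and takes each positive value for at most one $N$. ∎

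The last lemma is a standard invariance principle, in the form that we need.

**Lemma 5**

*Assume (A3) and (A4). For each $n$, let $X_{n1},X_{n2},\dots$ be independent with parameters $\theta_0+h_{ni}$, where $h_{ni}>0$ and $\sup_ih_{ni}\to0$. Put*
$$S_{nk}(w)=\sum_{i\le k}h_{ni}\,\dot l(X_{ni},\theta_0+h_{ni}w).$$

(a) *If $I\sum_{i\le k_n}h_{ni}^2\to T\in(0,\infty)$, then, for either sign and finite-dimensionally in $w\ge0$,*
$$\max_{0\le k\le k_n}\{\pm S_{nk}(w)\}\to_d\max_{0\le s\le T}\pm\{W(s)+(1-w)s\}.$$

(b) *If $h_{ni}=d_n$ for all $i$, then $\sup_{k\ge0}\{-S_{nk}(w)\}\to_dR^*(w)$, finite-dimensionally in $w\in[0,1)$.*

*Proof.* (a) Let $s_{nk}=I\sum_{i\le k}h_{ni}^2$. By (A4), $ES_{nk}(w)=(1-w)s_{nk}+o(1)$, uniformly in $k\le k_n$. At $w=0$ the summands have variances $h_{ni}^2\{I+o(1)\}$, and uniform integrability gives Lindeberg's condition. By the functional central limit theorem for triangular arrays, the centred sums $S_{nk}(0)-ES_{nk}(0)$, placed at the times $s_{nk}$, converge to Brownian motion.

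For fixed $w$, (A4) shows that $S_{nk_n}(w)-S_{nk_n}(0)$ has variance $o(1)$. By Kolmogorov's inequality, the centred processes at $w$ and at 0 are uniformly close in probability. The continuous mapping theorem completes the argument.

(b) Fix $w<1$. For large $n$, the summands have mean at least $(1-w)Id_n^2/2$ and variance at most $2Id_n^2$. The Hájek–Rényi inequality gives
$$P\{S_{nk}(w)\le0\text{ for some }k\ge T/(Id_n^2)\}\le\frac{16}{(1-w)^2T}.$$
Apply (a) and let $T\to\infty$. ∎

## 3. Finite-sample bounds under fixed alternatives

Theorems 1(a) and 3(a) imply that $E\,\mathbb D_f\ge\delta(f)$. This inequality has an exact counterpart for every sample size: as an estimator of the Kullback–Leibler distance to $H_0$, the statistic $n^{-1}\log\lambda_n$ is never biased downwards.

Write $\mathbf Z=(Z_1,\dots,Z_n)$ and
$$\hat\delta_n=2\sum_{i:Z_i\le z_0}K(\psi(Z_i)\vee\theta_0,\theta_0),$$
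so that $E\hat\delta_n=\delta_n(\psi)$. With $N$ standard normal, define for $c>0$ and $x\in\mathbb R$
$$H(c,x)=E\{\sqrt c+(N+x)_+\}^2=c+2\sqrt c\,\{x\Phi(x)+\varphi(x)\}+(1+x^2)\Phi(x)+x\varphi(x).$$
This function is strictly increasing in $x$.

**Theorem 4**

(a) *Assume (A1)–(A3). For every $n$ and every increasing $\psi$, $E_\psi(\Lambda_n^+\mid\mathbf Z)\ge\hat\delta_n$. In particular, $E_\psi(2\log\lambda_n)\ge\delta_n(\psi)$.*

(b) *In the normal regression model with known variance, for every $n$ and every increasing $\psi$, we have $P_\psi(\Lambda_n^+>c\mid\mathbf Z)\ge\Phi(x)$ whenever $\hat\delta_n\ge H(c,x)$.*

(c) *$\Pi(\delta,c)\ge\Phi(x)$ whenever $\delta\ge H(c,x)$.*

*Proof.* (a) Condition on $\mathbf Z$ and fix $\theta>\theta_0$. Let $S_k=\sum_{i\le k}\dot l(X_{(i)},\theta)$ and $J_k=\min_{k\le j\le n}S_j$. Then $R_n=S_m-J_m$ and $L_n\vee R_n=S_m-J_0$. As $J_{i-1}=S_{i-1}\wedge J_i$,
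$$(L_n-R_n)_+(\theta)=J_m-J_0=\sum_{i=1}^m(J_i-S_{i-1})_+ . \tag{9}$$

Put $\eta_i=\psi(Z_{(i)})$. We claim that the $i$th term has conditional mean at least $\mu(\eta_i,\theta)$. We may assume that this number is positive. All observations from index $i$ onwards have parameter at least $\eta_i$. By (A2), the $i$th term therefore stochastically dominates $(\inf_{k\ge1}S_k')_+$, where $S'$ is a random walk whose steps have the law of $\dot l(X,\theta)$ under $P_{\eta_i}$.

The mean of this last variable follows from the recursion of Lindley (1952). Let
$$G_0=\inf_{k\ge0}S_k',\qquad G_1=\inf_{k\ge1}(S_k'-S_1').$$
These variables are finite and have the same law, and $G_0=0\wedge(S_1'+G_1)$. Hence
$$\Big(\inf_{k\ge1}S_k'\Big)_+=S_1'+G_1-G_0 .$$
The left side lies in $[0,|S_1'|]$, so $G_1-G_0$ is integrable. Truncating $G_0$ and $G_1$ at a common level and using dominated convergence shows that $E(G_1-G_0)=0$. The left side thus has mean $\mu(\eta_i,\theta)$, which proves the claim.

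Now insert (9) in (3). Retain the $i$th term only for $\theta_0<\theta<\eta_i$, and use (1).

(b) We may take the variance to be 1. Let $C$ be the cone of increasing vectors, and let $C_0$ be its subset on which $u_i\le\theta_0$ for $i\le m$. As a function of the response vector $y$,
$$\Lambda_n^+(y)=\operatorname{dist}(y,C_0)^2-\operatorname{dist}(y,C)^2 .$$
Its gradient is $2(P_Cy-P_{C_0}y)$, where $P_C$ and $P_{C_0}$ are the Euclidean projections. Because $P_{C_0}y\in C$, the projection inequality gives $\|P_Cy-P_{C_0}y\|^2\le\Lambda_n^+(y)$. It follows that $\sqrt{\Lambda_n^+}$ is 1-Lipschitz.

Suppose that the conditional power is less than $\Phi(x)$. Then $P(\Lambda_n^+\le c\mid\mathbf Z)\ge\Phi(-x')$ for some $x'<x$. The Gaussian isoperimetric inequality (Borell, 1975) states that the closed $r$-neighbourhood of a set of standard Gaussian measure at least $\Phi(a)$ has measure at least $\Phi(a+r)$. Hence
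$$P\big(\sqrt{\Lambda_n^+}\le\sqrt c+r\mid\mathbf Z\big)\ge\Phi(r-x')\qquad(r\ge0).$$
This says that, conditionally, $\sqrt{\Lambda_n^+}\le_{st}\sqrt c+(N+x')_+$. By (a), $\hat\delta_n\le H(c,x')<H(c,x)$, a contradiction.

(c) Take the step alternatives of theorem 2 in the normal model. Along them $\hat\delta_n\to_p\delta$, and the directional power tends to $\Pi(\delta,c)$. Part (b) gives $\Pi(\delta,c)\ge\Phi(x')$ for every $x'<x$. ∎

Since $\Pi$ is free of the model, part (c) applies to every model covered by theorem 2. Under local alternatives, a sample size $n\ge H(c,x)/(2K)$ asymptotically secures power $\Phi(x)$, whatever the shape of $\psi$.

Simulations place the 0.95 quantile of $\mathbb D$ slightly below 2.3 (Banerjee & Wellner, 2001). The table gives $H(2.3,x)$, rounded up. Beside it is the noncentrality $(1.96+x)^2$ at which the classical $\chi_1^2$ test of level 0.05 has the same directional power.

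| Power $\Phi(x)$ | Sufficient value of $2nK$, monotone problem | Required value of $2nK$, parametric problem |
|---|---|---|
| 0.80 | 6.80 | 7.85 |
| 0.90 | 8.94 | 10.51 |
| 0.95 | 11.05 | 13.00 |
| 0.99 | 15.78 | 18.37 |

At these powers, then, the textbook parametric calculation is asymptotically sufficient for every monotone local alternative. Moreover, $q(\delta)<0.002$ for $\delta\ge6.8$, so in this range theorem 2 locates the smallest two-sided power to within 0.002.

## 4. Comments

Alternatives with $\psi(z_0)<\theta_0$ are covered by replacing $(X,Z,\theta)$ with $(-X,-Z,-\theta)$. This preserves the assumptions and exchanges $\Lambda_n^+$ and $\Lambda_n^-$.

Our results concern power at a given critical value. Quantiles of $\mathbb D$ give the right asymptotic level at smooth null functions with positive derivative, and we make no claim about the level at other null functions. There is therefore no conflict with Armstrong (2015), who shows that a test whose level is controlled at a flat null must pay a $\log\log n$ factor to detect departures of unknown scale.

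Two questions are left open. The first is the exact smallest power of the two-sided test. The interval in theorem 2 is wide when $\delta$ is small, since rejections in the wrong direction then matter, and the step need not be least favourable. The second concerns alternatives for which $\delta_n(\psi)$ stays bounded while $\psi(z_0)-\theta_0$ does not tend to 0. A bounded number of observations may then carry all the information, and no model-free answer should be expected. Parts (a) and (b) of theorem 4 still apply in that case.

## References

Armstrong, T. (2015). Adaptive testing on a regression function at a point. *Ann. Statist.* **43**, 2086–2101.

Banerjee, M. (2005). Likelihood ratio tests under local and fixed alternatives in monotone function problems. *Scand. J. Statist.* **32**, 507–525.

Banerjee, M. (2007). Likelihood based inference for monotone response models. *Ann. Statist.* **35**, 931–956.

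Banerjee, M. & Wellner, J. A. (2001). Likelihood ratio tests for monotone functions. *Ann. Statist.* **29**, 1699–1731.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* **30**, 207–216.

Deng, H., Han, Q. & Zhang, C.-H. (2021). Confidence intervals for multiple isotonic regression and other monotone models. *Ann. Statist.* **49**, 2021–2052.

Groeneboom, P. (1983). The concave majorant of Brownian motion. *Ann. Probab.* **11**, 1016–1027.

Groeneboom, P. (1985). Estimating a monotone density. In *Proceedings of the Berkeley conference in honor of Jerzy Neyman and Jack Kiefer*, Vol. II, 539–555. Wadsworth, Belmont, CA.

Groeneboom, P. & Jongbloed, G. (2015). Nonparametric confidence intervals for monotone functions. *Ann. Statist.* **43**, 2019–2054.

Han, Q., Sen, B. & Shen, Y. (2022). High-dimensional asymptotics of likelihood ratio tests in the Gaussian sequence model under convex constraints. *Ann. Statist.* **50**, 376–406.

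Jordan, A. I., Mühlemann, A. & Ziegel, J. F. (2022). Characterizing the optimal solutions to the isotonic regression problem for identifiable functionals. *Ann. Inst. Statist. Math.* **74**, 489–514.

Lindley, D. V. (1952). The theory of queues with a single server. *Proc. Cambridge Philos. Soc.* **48**, 277–289.

Pitman, J. & Uribe Bravo, G. (2012). The convex minorant of a Lévy process. *Ann. Probab.* **40**, 1636–1674.

Robertson, T., Wright, F. T. & Dykstra, R. L. (1988). *Order restricted statistical inference*. Wiley, New York.

Wei, Y., Wainwright, M. J. & Guntuboyina, A. (2019). The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii. *Ann. Statist.* **47**, 994–1024.
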